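# Existence and Computability of Solutions to Infinitely Nested Interactive POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

An interactive POMDP (I-POMDP) prescribes an agent's action as a function of its current hierarchy of beliefs. For infinite hierarchies this definition is circular, and its solutions have been described as asymptotically computable. We study it for two agents in a finite discounted environment, with initial beliefs generated by finitely many types. A map from hierarchies to mixed actions is an ε-solution if it loses at most ε in the Bellman equation at every reachable hierarchy of either agent. If the initial types agree on what is possible, then an ε-solution exists for every ε > 0, and for rational data one can be computed in the limit. In particular, every such game with a common prior has a stationary approximate equilibrium in belief hierarchies. Without this agreement both conclusions can fail for a fixed ε > 0, however ties are broken. We show that every effectively analytic (Σ¹₁) set of binary sequences can be realized as the set of responses that the ε-solutions of a finite rational I-POMDP give to a fixed list of histories. Solvability is therefore Σ¹₁-complete. Moreover, some I-POMDPs have exact solutions but no ε-solution that is computable in the limit, or even hyperarithmetic.

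## 1. Introduction

A single agent in a discounted POMDP can discard its history and act on its current belief. Gmytrasiewicz and Doshi (2005) proposed the same principle for interacting agents. In their I-POMDPs a belief covers the physical state and the other agent's belief, which has the same form. A solution maps these infinitely nested beliefs to actions. The beliefs are subjective, and no common prior is assumed.

To update such a belief an agent must know how the other agent acts, and to find that out it must solve the other agent's I-POMDP. A solution is therefore a fixed point. Gmytrasiewicz and Doshi state that solutions are asymptotically computable, introduce finitely nested models to approximate them, and leave open their relation to equilibria. Their convergence theorem concerns finite nesting. It does not say whether the object being approximated exists.

The usual existence arguments do not apply, because the beliefs depend on the policy. Whether two histories lead to the same belief, and so must receive the same action, can change under an arbitrarily small change of policy.

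We prove two theorems for finite discounted environments with two agents and finitely many initial types. Both concern policies that are nearly optimal at every reachable belief. The first says that such policies exist when the initial types agree on what is possible, even if they disagree on probabilities. For rational data one of them is asymptotically computable. Under a common prior they are approximate equilibria.

The second shows what can happen when types rule out situations that other types consider possible. There may then be no approximate solution at all. The solutions can also encode any Σ¹₁ set, which is the greatest complexity their definition permits. Thus the claim of asymptotic computability is false in general, even for I-POMDPs that have exact solutions.

Section 2 reviews related work and Section 3 gives the definitions. Sections 4 and 5 state the two theorems. Section 6 presents an I-POMDP with no approximate solution, which is the main component of the second theorem. Section 7 concludes, and the Appendix contains the proofs.

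## 2. Related Work

Beliefs suffice for optimal control of POMDPs (Smallwood & Sondik, 1973), and finite discounted games with an observed state have stationary equilibria (Fink, 1964). With private information, Nayyar, Gupta, Langbort, and Başar (2014) obtain belief-based equilibria when the common beliefs do not depend on the strategies. Tang, Tavafoghi, Subramanian, Nayyar, and Teneketzis (2023) show that exact belief-based equilibria can otherwise fail to exist. Our Section 3.3 illustrates their phenomenon for hierarchies. Our theorems allow beliefs to depend on strategies, and they concern approximate existence. The proof of the first is related to the partitions of histories of Maskin and Tirole (2001), and to the use of small changes in actions to carry memory (Barlo, Carmona, & Sabourian, 2009).

Belief hierarchies were formalized by Mertens and Zamir (1985). On uncountable type spaces, static games can lack measurable equilibria (Simon, 2003; Friedenberg & Meier, 2017), even approximate ones (Hellman, 2014). Our obstruction is different. Only finitely many types occur at each time, and we impose no measurability condition.

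Exact planning in infinite-horizon POMDPs is undecidable (Madani, Hanks, & Condon, 2003), and computable strategies can lack computable best responses (Nachbar & Zame, 1996). For universal Bayesian agents, Leike and Hutter (2015) recover computability in the limit by accepting ε-optimality. Wyeth, Hutter, Leike, and Taylor (2025) construct mutually consistent history-based agents that are computable in the limit. These results lie at low levels of the arithmetical hierarchy, whereas our lower bound lies beyond all of its levels. We borrow the simulation of gates by best responses from Daskalakis, Goldberg, and Papadimitriou (2009). The passage from local rules and eventual obligations to Σ¹₁-hardness follows Harel (1986).

## 3. Background: Infinitely Nested I-POMDPs

An *environment* for agents $i$ and $j$ has a finite state set $S$, finite action sets $A_i,A_j$, and finite observation sets $\Omega_i,\Omega_j$. For a joint action $a$, it specifies transition probabilities $T(s,a,s')$, observation probabilities $O_i(s',a,o_i)$ and $O_j(s',a,o_j)$, and rewards $R_i(s,a)$ and $R_j(s,a)$. The discount factor is $\gamma\in(0,1)$. The environment is commonly known. Definitions given for $i$ apply symmetrically to $j$.

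### 3.1 Beliefs and Belief Update

**Definition 1 (Type Structure).** *A type structure consists of finite sets $\Theta_i,\Theta_j$, a distribution $\beta(\tau)\in\Delta(S\times\Theta_j)$ for each $\tau\in\Theta_i$, and likewise for $j$.*

The first-level belief of $\tau$ is the marginal of $\beta(\tau)$ on $S$. Its belief at level $l+1$ is the induced distribution of the state and the other agent's belief at level $l$. The *belief* $b(\tau)$ is this whole infinite sequence. An *I-POMDP* consists of an environment, a type structure, and a designated initial type of $i$, whose belief is $b^0$. It is *rational* if all its numerical data are rational.

Consider an equivalence relation on each agent's types, possibly drawn from several structures. Call it *stable* if equivalent types give equal probability to every set $\{s\}\times C$, where $C$ is a class. By induction on the level, types related by a stable relation have equal beliefs. Equality of beliefs is itself stable, since finitely many distinct beliefs are distinguished at some finite level.

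Suppose each type $\tau'$ uses a mixed action $\sigma(\cdot\mid\tau')$. The *successor structure* has types $(\tau,a_i,o_i)$, with

$$
\beta(\tau,a_i,o_i)\big(s',(\tau',a_j,o_j)\big)\ \propto\ \sum_s\beta(\tau)(s,\tau')\,\sigma(a_j\mid\tau')\,T(s,a,s')\,O_i(s',a,o_i)\,O_j(s',a,o_j). \tag{1}
$$

The sum of the right side over its arguments is $Pr(o_i\mid\tau,a_i)$. If it is zero, we omit the factor $O_i$. None of our constructions uses this convention at a reachable belief.

A *policy* $\pi$ assigns a mixed action to each belief of each agent. When $\sigma(\tau')=\pi(b(\tau'))$, the relation "same previous belief, action and observation" is stable. The new belief is then a function $SE^\pi(b,a_i,o_i)$ of those three arguments. This is the belief update of Gmytrasiewicz and Doshi (2005, Eq. 6).

### 3.2 Solutions

Let $ER^\pi(b,a_i)$ be the expected immediate reward when the other agent follows $\pi$. The functions $Q^\pi$ and $U^\pi$ are the unique bounded solution of

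$$
Q^\pi(b,a_i)=ER^\pi(b,a_i)+\gamma\sum_{o_i}Pr(o_i\mid b,a_i)\,U^\pi\big(SE^\pi(b,a_i,o_i)\big),\qquad U^\pi(b)=\max_{a_i}Q^\pi(b,a_i). \tag{2}
$$

A belief is *reachable* if it can be obtained from $b^0$ by repeating two operations. One passes to a belief of the other agent that has positive probability. The other updates on any action and any observation of positive probability.

**Definition 2 (ε-Solution).** *A policy $\pi$ is an ε-solution if every reachable belief $b$, of either agent, satisfies*

$$\sum_a\pi(a\mid b)\,Q^\pi(b,a)\ge U^\pi(b)-\varepsilon. \tag{3}$$

*A 0-solution is called exact. It is called uniform if, at every reachable belief, it gives equal probability to all maximizing actions.*

The original definition asks for a uniform solution on all beliefs. Definition 2 allows errors and arbitrary tie-breaking, and it ignores unreachable beliefs.

We also need to work with histories. A *record* is an initial type followed by a finite sequence of that agent's actions and observations. A *behavior* $\sigma$ assigns mixed actions to records. Iterating Eq. 1 makes the records of each length into a type structure $\beta^\sigma$. This defines beliefs $b^\sigma(r)$, values $Q^\sigma(r,a)$, and reachability for records.

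A set of records is *closed* if it contains the initial types and is closed under prefixes and the two operations above. A behavior is *consistent* on a set if records in that set with equal beliefs receive equal mixed actions.

**Proposition 1 (Policies and Behaviors).** *Each policy $\pi$ induces a consistent behavior with $\sigma(r)=\pi(b^\sigma(r))$ and $Q^\sigma(r,a)=Q^\pi(b^\sigma(r),a)$. The reachable beliefs are those of the reachable records. Conversely, a behavior that is consistent on a closed set agrees there with the behavior of some policy.*

A policy is *asymptotically computable* if some algorithm, given a reachable record, outputs a sequence of rational vectors converging to the mixed action used there. Other notions of computability likewise refer to the behavior on reachable records.

### 3.3 Example: No Exact Solution

A public coin selects $\kappa\in\{1/4,3/4\}$. Agent $i$ chooses $a\in\{0,1\}$ and earns $\gamma\kappa a$. The next state records only $a$, and $j$ observes nothing new. Then $j$ chooses $a'\in\{0,1\}$, agent $i$ earns $-aa'$, agent $j$ earns $a'(a-1/2)$, and rewards cease.

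For either value of $\kappa$, optimality forces $Pr(a=1)=1/2$ and $Pr(a'=1)=\kappa$. But then $j$ has the same belief in both cases: the state is uniform and $i$ knows it. So there is no exact solution. Approximate solutions do exist, because $i$ can use slightly different probabilities in the two cases.

## 4. Existence under Mutual Absolute Continuity

The repair in this example works in general under the following condition.

**Mutual Absolute Continuity (MAC):** For all states $s$ and initial types $\tau\in\Theta_i$ and $\tau'\in\Theta_j$, we have $\beta(\tau)(s,\tau')>0$ if and only if $\beta(\tau')(s,\tau)>0$.

Types obtained by conditioning a common prior satisfy MAC. So do arbitrary types with full support.

**Theorem 1 (Existence).** *An I-POMDP satisfying MAC has an ε-solution for every $\varepsilon>0$. If it is rational, it has an asymptotically computable ε-solution.*

The proof treats action probabilities as indeterminates and groups together records whose beliefs agree identically. We find a fixed point on these groups, and then perturb it to remove all other coincidences between beliefs. MAC ensures that the perturbation has a uniformly small effect on all beliefs.

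Losses of at most ε per step sum to at most $\varepsilon/(1-\gamma)$, and the policy in the proof is fully mixed. This gives the following consequence.

**Corollary 1 (Equilibrium).** *For every $\varepsilon>0$, every finite discounted two-agent partially observable stochastic game with a common prior has a strategy profile with these properties. Each agent's mixed action depends only on its current belief hierarchy about the physical state. At no possible private history can an agent gain more than ε by deviating.*

## 5. Solutions under Unrestricted Beliefs

A set $\mathcal Z\subseteq\{0,1\}^{\mathbb N}$ is *Σ¹₁* if, for some computable predicate $P$,

$$Z\in\mathcal Z\iff\exists Y\in\{0,1\}^{\mathbb N}\ \forall n\ \exists l\ \ P(Z{\restriction}l,\,Y{\restriction}l,\,n), \tag{4}$$

where $Z{\restriction}l$ is the prefix of length $l$. The *hyperarithmetic* sequences are those computable from an iteration of the halting problem along a computable ordinal. They include every sequence obtained by finitely many nested limits of a computation.

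We use three classical facts (Rogers, 1967; Moschovakis, 2009). Deciding from $P$ whether $\mathcal Z$ is nonempty is Σ¹₁-complete. Some nonempty Σ¹₁ set has no hyperarithmetic member. Some Σ¹₁ set is not Borel.

Our I-POMDPs have actions $\{0,1\}$ and observations $\{\#,0,1\}$. The *trace* of a policy is the sequence $Z$ in which $Z(n)$ is the initial type's more probable action after it has observed $0^n1$ while always playing 0. A tie counts as 0.

**Theorem 2 (Universality).** *Fix a rational $\gamma\in(0,1)$ and put $\varepsilon_0=\gamma/30000$. From a description (4) of $\mathcal Z$ one can compute rational I-POMDPs $I$ and $I'$, with discount factor $\gamma$ and rewards in $[-1,1]$, such that:*

1. *For every $\varepsilon\in[0,\varepsilon_0]$, the set of traces of ε-solutions of $I$ is $\mathcal Z$.*
2. *The set of traces of uniform solutions of $I'$ is $\mathcal Z$.*

The first part does not depend on a rule for ties. The second covers the original definition.

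**Corollary 2 (Complexity).** *The following hold for rational I-POMDPs with discount factor $\gamma$ and rewards in $[-1,1]$.*

1. *For each rational $\varepsilon\in[0,\varepsilon_0]$, existence of an ε-solution is Σ¹₁-complete. So is existence of a uniform solution.*
2. *Some I-POMDP has exact solutions but no hyperarithmetic $\varepsilon_0$-solution. Another has uniform solutions, none of them hyperarithmetic.*
3. *For some I-POMDP, the set of values $U^\pi(b^0)$ of exact solutions is not Borel.*

This limits what finite nesting can achieve. Consider a computable sequence of finitely nested models, each with finitely many types, rational data and uniform tie-breaking. Values at one level are computable from the behavior at lower levels, and one further halting oracle decides their ties. Any pointwise limit of the resulting behaviors is therefore hyperarithmetic. For the first I-POMDP in part 2, no such limit is an $\varepsilon_0$-solution.

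## 6. Example: An I-POMDP with No Approximate Solution

We use rewards bounded by $15/\gamma$ in absolute value and take $\varepsilon\le1/2000$. Multiplying all rewards by $\gamma/15$ gives the normalization of Theorem 2.

### 6.1 Roles and Gates

We call the initial types *roles*. Each role belongs to one agent, its *owner*. It is certain that the state lies in its own finite set of states, which is closed under transitions. These sets are disjoint except where we say otherwise. Thus a role expects to face another role that is mistaken about the state, and MAC fails. Only the owner earns rewards in a role's states.

Every role begins in one of its *start states*. With probability $1/2$, whatever the actions, the step is *idle*: the state stays the same and both agents observe $\#$. Otherwise the start states are left forever. From that step on the owner observes bits, and both bits always have positive probability.

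Unless stated otherwise, the later states store the owner's current bit and a hidden *tag* that affects nothing else. The tag starts as a fair coin. At each non-idle step it is overwritten by the owner's new bit with probability $1/2$. After the word $h=h_1\dots h_t$, the owner believes that the tag is 1 with probability $0.h_t\dots h_11$ in binary. Its first-level belief therefore determines $h$.

**Lemma 1 (Idling).** *For every policy, role $w$ and action $a$, we have $SE^\pi(b(w),a,\#)=b(w)$.*

We may thus restrict attention to behaviors that ignore the initial idle steps. For a role $w$ and a word $h\in\{0,1\}^*$, let $w(h)$ be the probability that $w$ plays 1 after being shown $h$, averaged over its own earlier actions. The empty word is $\varnothing$.

A *reading* of $w$ at $h$ is one of the following:

- the value of $w$ at the prefix of $0^dh$ of length $|h|-\ell$, for a fixed *delay* $d\in\{0,1,2\}$ and *lag* $\ell\in\{0,1,2,3\}$, taken to be 0 if $|h|<\ell$;
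- the *forward* value $w(ho)$, for a fixed bit $o$.

A role has *gain* $g(h)$ if $Q(r,1)-Q(r,0)=g(h)$ at all of its records $r$ with word $h$.

**Lemma 2 (Gates).** *Let $y_1,\dots,y_N$, with $N\ge1$, be readings of roles of the other agent. Let $c_1,\dots,c_N$ be rational, and let the rational number $c_0(h)$ be determined by a finite automaton reading $h$. There is a role with gain $c_0(h)+\sum_e c_ey_e(h)$. Its states record the other agent's actions only for readings with positive lag, and the owner's action only for forward readings.*

We call such a role a *gate*. Gates may refer to one another cyclically. A gate that needs no readings is given one with coefficient zero.

Call a value *high* if it is at least $0.99$ and *low* if it is at most $0.01$. By Eq. 3, every ε-solution satisfies

$$g(h)\ge\tfrac1{20}\ \Rightarrow\ w(h)\text{ is high},\qquad g(h)\le-\tfrac1{20}\ \Rightarrow\ w(h)\text{ is low}. \tag{5}$$

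### 6.2 The Trap

Let $v,v'$ be roles of $i$, and write $p=v(\varnothing)$ and $p'=v'(\varnothing)$. Two roles $d^+,d^-$ of $j$ compare these numbers. Each initially believes that it faces $v$ or $v'$ with equal probability, and its state remembers which. In its states the other agent always observes $\#$. At a non-idle step the owner observes 1 with probability $(1+a)/3$, where $a$ is the other agent's action.

Action 0 earns nothing. Action 1 earns $\pm1-1/2$ against $v$ and $\mp1-1/2$ against $v'$, with the upper signs for $d^+$. The gains are therefore $\pm\Delta(h)-1/2$, where $\Delta(h)$ is the posterior probability of $v$ minus that of $v'$. By Lemma 1 the other agent's belief never changes, so it repeats the same mixed action. Hence

$$\Delta(1^n)=\frac{\rho^n-1}{\rho^n+1},\qquad \rho=\frac{1+p}{1+p'}. \tag{6}$$

Any difference between $p$ and $p'$ is eventually detected along the words $1^n$.

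The *trap* consists of $d^\pm$ and the gates in Table 1. It reads one outside role $ok$ of $j$. The notation $v(h^-)$ means the reading with delay 0 and lag 1.

| Role | Owner | Gain at $h$ |
|---|---|---|
| $u$ | $j$ | $2v(h^-)+k(h)-3/2$ |
| $k$ | $i$ | $u(h)-1/2$ |
| $u'$ | $j$ | $2v'(h^-)+k'(h)-3/2$ |
| $k'$ | $i$ | $u'(h)-1/2$ |
| $f$ | $j$ | $k(h1)-1/4$ |
| $f'$ | $j$ | $k'(h1)-1/2$ |
| $m$ | $i$ | $2d^+(h)-2d^-(h)+\bar m(h1)-1/2$ |
| $\bar m$ | $j$ | $m(h)-1/2$ |
| $v$ | $i$ | $1/2-\bar m(h)-f(h)+3\,ok(h)$ if $h=\varnothing$, and 0 otherwise |
| $v'$ | $i$ | $1/2-f'(h)$ if $h=\varnothing$, and 0 otherwise |

Table 1: The gates of the trap.

Three pairs of roles share states. The roles $u,u'$ use the same states and differ only in whom they expect to face. The same holds for $k,k'$. The roles $v,v'$ both list the readings $\bar m,f,f',ok$, with zero coefficients where needed. They have different start states and share all later states, where rewards are zero.

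**Lemma 3 (Trap).** *Consider an I-POMDP built from roles, all of them reachable, that contains the trap.*

1. *No ε-solution has $ok(\varnothing)$ low.*
2. *If $ok(\varnothing)=1$, the roles of the trap can be given a behavior that is consistent on their records and chooses uniformly among optimal actions.*

The pairs $(u,k)$ and $(u',k')$ play two copies of a coordination game. When $ok$ is low, $v$ and $v'$ steer the copies to different outcomes, while $d^\pm$ rule out both $p>p'$ and $p<p'$. But $p=p'$ gives the two copies identical beliefs.

Letting $ok$ be a gate with constant gain $-1/2$, and designating $v$, gives an I-POMDP with thirteen initial types and no ε-solution. For Theorem 2 we instead make $ok$ low whenever one of an infinite family of checks fails.

## 7. Conclusions

For finite discounted two-agent problems, infinitely nested beliefs are an adequate state for approximately optimal interaction when the initial types agree on what is possible. With unrestricted subjective beliefs, approximate solutions may not exist, and when they exist they may all be non-hyperarithmetic.

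The negative result uses two features of the problem. It needs zero probabilities in the initial beliefs, since any perturbation to full support brings the problem under Theorem 1. It also requires near-optimality at all reachable beliefs, including late and unlikely ones. We make no hardness claim for policies judged only by their expected loss at the start. The complexity of exact solvability under a common prior remains open.

## Appendix A. Proofs

*Proof of Proposition 1.* The beliefs of records of length $t$ depend only on the behavior at shorter records. So $\sigma(r)=\pi(b^\sigma(r))$ defines $\sigma$ recursively, and $b^\sigma(r,a,o)=SE^\pi(b^\sigma(r),a,o)$. A record and its belief have the same expected rewards and observation probabilities. This gives the claims about values and reachability.

Conversely, let $\sigma$ be consistent on a closed set. Put $\pi(b^\sigma(r))=\sigma(r)$ on that set, and extend $\pi$ arbitrarily. By induction on length, $\sigma$ and the behavior of $\pi$ give the same distributions $\beta$, the same beliefs, and the same actions on the set. □

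*Proof of Theorem 1.* All behaviors in this proof are fully mixed. Let $\mathcal R$ be the set of records in which every observation has positive probability given the preceding record and action. This set does not depend on the behavior. For $r\in\mathcal R$, Eq. 1 gives

$$\beta^\sigma(r)(s,r')\ \propto\ \Phi(r,r',s)\,\sigma[r'], \tag{7}$$

where $\sigma[r']$ is the product of the probabilities of the actions in $r'$, and $\Phi$ does not depend on $\sigma$.

The factor $\Phi(r,r',s)$ is positive exactly when some state path ending in $s$ has positive initial, transition and observation probabilities for the two records. By MAC this condition is symmetric in $r$ and $r'$. Hence $\mathcal R$ is closed, and for its records

$$\beta^\sigma(r)(s,r')>0\iff\beta^\sigma(r')(s,r)>0. \tag{8}$$

**Step 1: generic classes.** Let $\mathbb K$ be the countable field generated by the data. Describe a mixed action by all but one of its probabilities. Call a family of fully mixed actions *generic* if these coordinates are algebraically independent over $\mathbb K$.

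Construct a behavior on $\mathcal R$ by visiting records in order of length. If a record's belief has occurred before, reuse its mixed action. Otherwise choose a new mixed action that keeps the family generic. The result is consistent.

Write $r\sim\tilde r$ if the two records have equal beliefs under this behavior, and let $x^*=(x^*_C)$ list the mixed actions of the classes $C$. By Proposition 1 the behavior comes from a policy. Thus

$$r\sim\tilde r\ \text{ and }\ (r,a,o)\in\mathcal R\quad\Longrightarrow\quad(\tilde r,a,o)\in\mathcal R\ \text{ and }\ (r,a,o)\sim(\tilde r,a,o). \tag{9}$$

Every family $x=(x_C)$ of fully mixed actions defines a behavior $\sigma_x$ that is constant on classes. By Eq. 7, stability of a given equivalence relation under $\sigma_x$ is a set of equalities between rational functions of $x$ over $\mathbb K$. Their denominators are positive. A relation that is stable at one generic point is therefore stable at every $x$. This has two consequences.

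First, $\sim$ is stable at every $x$. Together with Eq. 9, this shows that the Bellman operator preserves functions that are constant on classes. So the values depend only on the class, and we write them as $Q^x(C,a)$.

Second, $\sigma_x$ is consistent whenever $x$ is generic. Indeed, equality of beliefs under $\sigma_x$ is stable at $x$, hence at $x^*$, and so it implies $\sim$.

**Step 2: a fixed point.** Choose a rational $\lambda>0$ with $\lambda\ln\max(|A_i|,|A_j|)\le\varepsilon/2$, and set

$$\Psi(x)_C(a)=\frac{\exp(Q^x(C,a)/\lambda)}{\sum_{a'}\exp(Q^x(C,a')/\lambda)}.$$

Values are uniformly bounded, so all these probabilities exceed some rational $\eta>0$. The families with all probabilities at least $\eta$ form a compact convex set in the product topology. On this set $Q^x(C,a)$ is a uniform limit of finite-horizon values, each a continuous function of finitely many coordinates. Thus $\Psi$ is continuous, and the Schauder–Tychonoff theorem gives a fixed point $\bar x$.

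Writing $H$ for entropy, we have

$$\sum_a\bar x_C(a)Q^{\bar x}(C,a)+\lambda H(\bar x_C)=\lambda\ln\sum_a e^{Q^{\bar x}(C,a)/\lambda}\ge\max_aQ^{\bar x}(C,a).$$

So $\bar x$ loses at most $\varepsilon/2$ in every class.

**Step 3: perturbation.** Choose positive numbers $\delta_C$ with sum at most $\delta$. Choose a generic $x$ with $|\ln x_C(a)-\ln\bar x_C(a)|\le\delta_C$ for all $C$ and $a$. This can be done one coordinate at a time, since each choice excludes only countably many numbers.

Fix a class $C$ and a shortest record $r\in C$. We claim that if $r$ gives positive probability to $r'$, then the prefixes of $r'$ lie in distinct classes. Otherwise, delete the segment between two equivalent prefixes. By Eq. 9 the result is a shorter record $r''\in\mathcal R$ with $r''\sim r'$. By Eq. 8, $r'$ gives positive probability to $C$. By stability, so does $r''$. Then $C$ contains a record of the same length as $r''$, contrary to the choice of $r$.

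Each class therefore contributes at most one factor to $\sigma[r']$. By Eq. 7, replacing $\bar x$ with $x$ changes every probability in $\beta(r)$ by a factor between $e^{-2\delta}$ and $e^{2\delta}$.

Now fix any continuation plan for the owner of $r$. The reward $n$ steps later involves $n+1$ further actions of the other agent, each contributing a factor between $e^{-\delta}$ and $e^{\delta}$. Let $R_{\max}$ bound the absolute rewards. Taking the supremum over plans gives

$$|Q^x(C,a)-Q^{\bar x}(C,a)|\le R_{\max}\sum_{n\ge0}\gamma^n\min\{2,\ e^{(n+3)\delta}-1\}.$$

The right side is independent of $C$ and tends to zero with $\delta$. For small $\delta$, the family $x$ therefore loses at most ε in every class. Since $\sigma_x$ is consistent, Proposition 1 gives an ε-solution.

**Step 4: computability.** Suppose the data are rational, and take ε rational. Step 1 can be carried out with indeterminates, because equality of beliefs in finite structures is decided by partition refinement over a field of rational functions. Thus $\sim$ is decidable and $\Psi$ is computable.

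By compactness, the statement that a closed rational box contains no fixed point of $\Psi$ is semidecidable. A halting oracle can therefore choose nested boxes that shrink to a fixed point $\bar x$.

The numbers $e^{\sqrt2},e^{\sqrt3},e^{\sqrt5},\dots$, indexed by the primes, are algebraically independent by the Lindemann–Weierstrass theorem. Take each free coordinate of $x$ to be a nonconstant rational affine function of a different one, close enough to $\bar x$. Then $x$ is generic and computable from the halting oracle. By the limit lemma (Shoenfield, 1959), it is computable in the limit. □

*Proof of Lemma 1.* The observation $\#$ has probability $1/2$ for all start states and actions. Given $\#$, the owner's distribution over the start state and the other role is unchanged, and it is certain that the other agent also observed $\#$. The relation that groups each role $w$ with its successors $(w,a,\#)$ is therefore stable. □

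*Proof of Lemma 2.* There is one start state for each $e\in\{1,\dots,N\}$. The role believes that $e$ is uniform and that it faces the role named in reading $e$. At each non-idle step the owner is shown a fair bit. The other agent is shown the same sequence with the delay of reading $e$, padded with zeros. A forward reading has no delay.

The state stores $e$, the automaton state, the tag, and the last three bits, with blanks at first. For a reading with lag $\ell$ it also stores the other agent's last $\ell$ actions, with zeros at first. For a forward reading it stores the owner's last action instead.

The owner's action $a$ earns $a\,c_0(h)$ and one further term. For a reading with lag $\ell$, this term is $aNc_e$ times the other agent's action $\ell$ steps earlier. For a forward reading with bit $o$, it is paid one step later, and only if the new observation is $o$. It then equals $aNc_e/(\gamma q)$ times the other agent's action at that step. Here $q$ is the probability of observing $o$, which is $1/4$ from a start state and $1/2$ otherwise.

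The owner's actions affect neither agent's observations. Its total discounted reward is a sum of terms that each involve just one of its actions. Its observations are independent of $e$ and of the other agent's randomization. Hence $Q(r,1)-Q(r,0)$ is the expected coefficient of the current action, which is the stated gain. □

All gates that we use have $N\le4$, $|c_0|\le3/2$ and $|c_e|\le3$. Those with forward readings have $N\le3$ and forward coefficients equal to 1. Their rewards are thus bounded by $15/\gamma$.

*Proof of Lemma 3.* **Part 1.** Suppose $ok(\varnothing)$ is low. Write $K=k(1)$ and $K'=k'(1)$. We use Eq. 5 throughout.

If $K'\ge0.55$, then $f'(\varnothing)$ is high, and so $p'$, $u'(1)$ and $K'$ are low in turn. If $K'\le0.45$, then $f'(\varnothing)$ is low and the same three values are high. Both cases are contradictory, so $0.45<K'<0.55$. Then $u'(1)$ is neither high nor low, which gives $|2p'+K'-3/2|<0.05$. Hence $0.45<p'<0.55$.

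If $K\ge0.3$, then $f(\varnothing)$ is high, and so $p$, $u(1)$ and $K$ are low. Hence $K<0.3$. There are now three cases.

*Case $p>p'$.* By Eq. 6, $d^-(1^n)$ is low for all $n$, and $d^+(1^n)$ is high for large $n$. For such $n$, both $m(1^n)$ and $\bar m(1^n)$ are high. Whenever $\bar m(1^{n+1})$ is high, the gain of $m$ at $1^n$ is at least $0.47$. By backward induction, $\bar m(\varnothing)$ is high. Then $p$ is low, which contradicts $p>p'>0.45$.

*Case $p<p'$.* The symmetric argument makes $\bar m(\varnothing)$ low. The gain of $u$ at the word 1 is less than $1.1+0.3-1.5=-0.1$. So $u(1)$, $K$ and $f(\varnothing)$ are low. Then $p$ is high, which contradicts $p<p'<0.55$.

*Case $p=p'$.* Consider the beliefs after the single observation 1. Those of $v,v',u,u',k,k'$ do not depend on the owner's action, because these roles have no forward readings. The beliefs of $v$ and $v'$ are equal, because they face the same roles with the same probabilities and enter the same states.

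With probability $1/2$, role $u$ faces this common belief, and its state stores an action that is 1 with probability $p$. With the remaining probability it faces the successor of $k$, and its state stores no action. Role $k$ faces the successor of $u$ and stores no action. The primed roles have the same description, on the same states, with $p'$ in place of $p$. By induction on the level, $u,u'$ have equal beliefs, and so do $k,k'$. A policy must then give $K=K'$, which contradicts $K<0.3<K'$.

**Part 2.** Assign mixed actions that depend only on the role and the word:

- Put $p=1$ and $p'=1/2$, and put $v=v'=1/2$ on nonempty words.
- Put $u=k=1$ and $u'=k'=1/2$ on words of length one. Put all four equal to 0 elsewhere.
- For each remaining role use 1, $1/2$ or 0 according as its gain is positive, zero or negative.

The last rule is not circular. It determines $f,f',d^\pm$ directly. For every $h$ and all large $n$, we have $d^+(h1^n)=1$ and $d^-(h1^n)=0$. There the gain of $m$ is positive whatever $\bar m$ is. Backward recursion then determines $m(h)$ and $\bar m(h)$.

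Substitution into Table 1 shows that the values in the first two items obey the same sign rule. In particular, $f'(\varnothing)=1/2$, so $v'$ is indifferent.

It remains to check consistency. First-level beliefs determine the word, and they determine the role up to the pairs that share states. Where those pairs share states, their values differ only for $u,u'$ and $k,k'$ at words of length one. There $u$ and $u'$ have different first-level beliefs about the stored action, since $p\ne p'$. Consequently $k$ and $k'$ have different second-level beliefs. □

*Proof of Theorem 2.* We first construct $I$.

**Circuits and the alarm.** The gains $y-1/2$, $1/2-y$, $y+y'-3/2$ and $y+y'-1/2$ implement COPY, NOT, AND and OR. By Eq. 5 they are correct on high and low inputs. An OR gate is high as soon as one input is high. We insert COPY gates wherever the owners must alternate. A gate with gain $\pm1/2$ can also test whether $h$ belongs to a given regular language.

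We define finitely many *checks* below. Let the role $V$ of $j$ be their disjunction, formed by a tree of OR gates. Add a gate $L$ of $i$ with gain

$$\bar L(h0)+\bar L(h1)+V(h)-1/2,$$

where $\bar L$ is a COPY of $L$. Let $ok$ be the NOT of $L$, and attach the trap.

If a check is high at $h$, then $L$ is high at $h$ and, by backward induction, at every prefix of $h$. This makes $ok(\varnothing)$ low. By Lemma 3,

$$\text{in an ε-solution no check is high at any word.} \tag{10}$$

**The computation.** Take a deterministic Turing machine with a one-way infinite tape that carries $Z$ and $Y$ on read-only tracks. For $n=0,1,\dots$ in turn, it searches for an $l$ satisfying the predicate in Eq. 4. When it finds one, it puts a permanent mark on cell $n$. Thus $Z\in\mathcal Z$ exactly when, for some $Y$, every cell is eventually marked.

Encode the entry $(n,t)$ of its computation table, for cell $n$ at time $t$, by a fixed number of bits. These include the bit of $Z$ and the mark. For each bit position introduce a *data role* $X$ and a partner, each a COPY of the other. The value $X(0^n10^t)$ represents that bit of entry $(n,t)$.

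**Deadlines.** Let $F$ be a gate of $i$ with zero gain and no forward reading, and put $x_n=F(0^n)$. Its belief does not depend on its own actions. So under a policy its actions along $0,0,\dots$ are independent, with probabilities $x_n$.

Two roles $E,D$ of $j$ are certain that they face $F$. In their states $F$ observes 0 at every non-idle step.

Role $E$ has no tag and no rewards. After a non-idle step its state consists only of $F$'s last action $a$, and it observes 1 with probability $(1+a)/3$. After $n+1$ bits it is certain that $F$ has the belief reached by $0^{n+1}$. Its probability for $a=1$ is

$$\frac{2x_n}{1+x_n}\ \text{ if its last bit is 1},\qquad\frac{x_n}{2-x_n}\ \text{ if its last bit is 0}. \tag{11}$$

These facts determine its belief. The two numbers are equal exactly when $x_n\in\{0,1\}$.

Role $D$ observes fair bits until the first 1. At that step the state permanently stores $F$'s action $a$. Afterwards $D$ observes 0 with probability $(1+a)/3$. Action 0 earns nothing. Action 1 earns $a-1/2$ once $a$ is stored, and $-1/2$ before. Its gain at $0^n10^t$ is

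$$\frac{2^tx_n}{2^tx_n+1-x_n}-\frac12. \tag{12}$$

**The checks.** There are four kinds.

1. For each data role $X$, and for $X=E$, take the AND of two gates with gains $X(h)-0.1$ and $0.9-X(h)$. This check is high if $X(h)\in[0.15,0.85]$. By (10), a COPY of $X$ is therefore always high or low. We call the corresponding bit $[X](h)$. The other checks read these bits.
2. Signal any violation of the local rules of the computation table. The initial row, with arbitrary bits of $Z$ and $Y$, is checked at the words $0^n1$. Transitions are checked at the words $0^n10^{t+3}$. At such a word, delay $d$ and lag $3-d-c$ give entry $(n+d,t+c)$, for $d\in\{0,1,2\}$ and $c\in\{0,1\}$. The left boundary $n=0$ is a regular condition on the word.
3. Signal if $h$ is nonempty and $[E](h)$ differs from the last bit of $h$.
4. Take the AND of $D(h)$ and the condition that $h=0^n10^t$ with entry $(n,t)$ unmarked.

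Finally, let the gate $y$ of $j$ test whether $h$ has the form $0^n1$ and the $Z$-bit of entry $(n,0)$ is 1. The designated type is a gate of $i$ with gain $y(h)-1/2$. It also lists $u$ with coefficient zero. Through $u$, $v$ and $ok$, all the other roles are reachable. This completes $I$.

**Every trace lies in $\mathcal Z$.** Take an ε-solution. By (10) and checks 1 and 2, the data roles describe the computation on some pair $(Z,Y)$, and the trace is $Z$.

If $x_n=0$, Eq. 11 gives $E$ the same belief after $0^n0$ and after $0^n1$. Its mixed actions there are equal, so check 3 is high at one of these words. Hence $x_n>0$ for every $n$.

By Eq. 12, $D(0^n10^t)$ is then high for large $t$. Check 4 forces cell $n$ to be marked. This holds for every $n$, so $Z\in\mathcal Z$.

**Every member of $\mathcal Z$ is the trace of an exact solution.** Let $Y$ witness $Z\in\mathcal Z$, and let cell $n$ be first marked at time $t_n$. Assign mixed actions that depend only on the role and the word:

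- Each data role and its partner play the bits of the computation table, and play 0 at all other words.
- $F$ uses $x_n=2^{-t_n-1}$ at $0^n$, and plays 0 at all other words.
- $E$ plays its last bit, and plays 0 at the empty word.
- $D$ plays 1 exactly when its gain is positive.
- The gates in the circuits, and the designated type, follow the signs of their gains.

For $t<t_n$ the gain in Eq. 12 is negative, so all checks equal 0. Put $L=\bar L=0$ and $ok=1$, and use part 2 of Lemma 3 for the trap. Every action used is optimal.

The records whose observations are a string of $\#$'s followed by a word form a closed set. On it, outside the trap and $E$, the first-level belief determines the role and the word, and hence the mixed action. Lemma 3 gives consistency inside the trap. After $n+1$ bits, the belief of $E$ determines $n$ through the tag of $F$. Since $0<x_n<1$, it then determines the last bit by Eq. 11. The behavior is thus consistent, and Proposition 1 gives an exact solution with trace $Z$. This proves part 1.

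**Uniform solutions.** To obtain $I'$, remove $F,E,D$ and the checks that mention them. Add a role $G$ that is certain it faces the data role $M$ carrying the mark. In its states both agents see the same fair bits.

At a word $0^n1$ the state permanently stores $G$'s action. At each later word $0^n10^t$, role $G$ earns the product of this stored action and $M$'s current action. In addition, action 1 earns 1 at every word not of the form $0^n1$. The gain of $G$ is 1 at those words, and at $0^n1$ it is

$$\sum_{t\ge1}(\gamma/2)^t\,M(0^n10^t).$$

Apply check 1 to $G$ as well.

In a uniform solution, the data roles and $G$ take values in $\{0,1/2,1\}$, and check 1 excludes $1/2$. If cell $n$ were never marked, the displayed gain would be zero and $G(0^n1)$ would equal $1/2$. So every cell is marked, and the trace lies in $\mathcal Z$.

Conversely, given $Z\in\mathcal Z$, use the previous assignment with $G=1$ everywhere. All gains outside the trap are nonzero, and the trap chooses uniformly among optimal actions. Consistency holds as before. This is a uniform solution with trace $Z$. □

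*Proof of Corollary 2.* A behavior is a countable list of reals. Equality of beliefs, reachability, Eq. 3 and uniformity are arithmetical conditions on this list. By Proposition 1, solvability is therefore Σ¹₁. Theorem 2 reduces nonemptiness of $\mathcal Z$ to solvability, which proves part 1.

For part 2, choose a nonempty $\mathcal Z$ with no hyperarithmetic member. The probabilities that define the trace are always high or low, so the behavior of any solution computes its trace.

For part 3, choose a non-Borel $\mathcal Z$. In an exact solution of $I$ with trace $Z$, action 0 earns the designated type nothing. Action 1 earns $1/2$ in expectation at the words $0^n1$ with $Z(n)=1$, and $-1/2$ at all others. Before rescaling, Eq. 2 gives

$$U^\pi(b^0)=\frac1{4-2\gamma}\sum_{n\ge0}Z(n)\,(\gamma/2)^{n+1}.$$

This is a continuous function of $Z$, and it is injective because $\gamma/2<1/2$. If the set of values were Borel, its preimage $\mathcal Z$ would be Borel too. □
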